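\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Single-ensemble multilevel simulation of ensemble Kalman methods beyond the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
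\maketitle

\begin{abstract}
Ensemble Kalman methods approximate a mean-field model by interacting particles, each of which calls an expensive forward model. Given approximate models with error $2^{-\beta\ell/2}$ and cost $2^{\gamma\ell}$, the single-ensemble multilevel algorithm of Bouillon, Ingelaere and Samaey has error $\mathcal O(\eps\log(1/\eps)^N)$ after $N$ steps, at a cost of order $\eps^{-2}$ at best. We replace the coarse levels of their ensemble by one weighted subensemble that is kept small by unbiased recombination. For a deterministic model on $\R^d$ with $\kappa=2\gamma/\beta<2$, an error $\mathcal O(\eps)$ then costs $\mathcal O(\eps^{-2(d+s\kappa)/(d+2s)})$, where $s$ is the order of smoothness. The case $s=1$ needs no further assumption on the model. The exponent is below $2$, does not depend on $N$, and tends to that of a single forward solve as $s\to\infty$. We also treat $\kappa\ge2$ and stochastic models, and in every case we prove a matching lower bound for all randomized algorithms.
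\end{abstract}

\section{Introduction}\label{sec:intro}
This paper determines the cost of computing the mean-field limit of an ensemble Kalman method when the forward model is accessible only through a hierarchy of approximations. We start from the single-ensemble multilevel Monte Carlo (MLMC) algorithm of Bouillon, Ingelaere and Samaey \cite{BIS}, lower the exponent in its cost-to-error relation, and show that the new relation is optimal.

\subsection{Ensemble Kalman methods}
Each method below moves a particle $u\in\R^d$ with model output $g=\G(u)$ to a new position $u^+$. The update involves a Gaussian vector $\xi\sim\mathcal N(0,I)$, the mean $m_g$ of $g$, and the blocks $C_{uu}$, $C_{ug}$, $C_{gg}$ of the covariance of $(u,g)$. In the mean-field model, these are moments of the particle's own law. The data $y$ or $y_{n+1}$, the observation matrix $H$, the positive definite matrices $\Gamma,\Gamma_0$ and the step sizes $\tau_n>0$ are fixed.

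\begin{example}[Ensemble Kalman filters]\label{ex:enkf}
Let $K=C_{gg}H^\top(HC_{gg}H^\top+\Gamma)^{-1}$. The ensemble Kalman filter (EnKF) \cite{Evensen} and its deterministic variant (DEnKF) \cite{SakovOke} use, respectively,
\[
u^+=g+K(y_{n+1}-Hg+\sqrt\Gamma\,\xi)\qquad\text{and}\qquad u^+=g+K\bigl(y_{n+1}-\tfrac12H(g+m_g)\bigr).
\]
\end{example}

\begin{example}[Ensemble Kalman inversion]\label{ex:eki}
To fit $\G(u)$ to $y$, ensemble Kalman inversion (EKI) \cite{ILS} iterates
\[
u^+=u+\tau_nC_{ug}(\tau_nC_{gg}+\Gamma)^{-1}\bigl(y-g+\sqrt{\Gamma/\tau_n}\,\xi\bigr).
\]
\end{example}

\begin{example}[Ensemble Kalman sampling]\label{ex:eks}
For a prior $\mathcal N(0,\Gamma_0)$, the semi-implicit form of ensemble Kalman sampling (EKS) \cite{GHLS} considered in \cite{BIS} reads
\[
u^+=\Gamma_0(\Gamma_0+\tau_nC_{uu})^{-1}\bigl(u+\tau_nC_{ug}\Gamma^{-1}(y-g)+\sqrt{2\tau_nC_{uu}}\,\xi\bigr).
\]
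\end{example}

The forward model of an inverse problem is deterministic. In filtering it may be stochastic.

\subsection{Multilevel Monte Carlo}
Suppose that $\G_\ell$ approximates $\G$ with error $h_\ell$ at cost $2^{\gamma\ell}=h_\ell^{-\kappa}$, where $\beta,\gamma>0$ and
\[
h_\ell\coloneqq2^{-\beta\ell/2},\qquad\kappa\coloneqq2\gamma/\beta.
\]
One solve with accuracy $\eps$ then costs $\eps^{-\kappa}$. MLMC \cite{Giles} estimates an expectation on the coarsest level and corrects it by averaging differences between coupled samples on consecutive levels. When $\beta>\gamma$, most of the work goes into the roughly $\eps^{-2}$ independent samples on the coarsest levels. These are the samples that we will replace.

\subsection{Related work and objectives}
Single-ensemble MLMC applies this estimator to the interaction term at every time step. It was introduced for the EnKF by Hoel, Law and Tempone \cite{HLT} and extended in \cite{Chernov}. The main theorem of \cite{BIS} covers Examples \ref{ex:enkf}--\ref{ex:eks}. It bounds the $L^p$ error after $N$ steps by a multiple of
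\begin{equation}\label{eq:old}
\eps\log(1/\eps)^N,\quad\text{at cost}\quad\eps^{-2}\ \ (\beta>\gamma),\qquad\eps^{-2-\delta}\ \ (\beta=\gamma),\qquad\eps^{-\kappa}\ \ (\beta<\gamma),
\end{equation}
for any $\delta>0$. For McKean--Vlasov SDEs, Bouillon and Samaey \cite{BS} recently obtained error $\eps$ at cost $\eps^{-2-\delta}$ with a single-ensemble scheme in which particles receive no feedback from finer levels. Methods that average independent ensembles \cite{HST1,HST2} avoid the factor $\log(1/\eps)^N$ under stronger regularity assumptions. None of these costs is below $\eps^{-2}$.

Faster rates are known for other problems. Stratified rules integrate functions with $s$ derivatives on a cube at the optimal randomized rate $J^{-1/2-s/d}$ \cite{Bakhvalov,Haber}, and Hilbert-ordered resampling attains this rate for $s=1$ \cite{GCW,LWDL}. Multilevel quasi-Monte Carlo \cite{GW} accelerates MLMC for non-interacting samples, and quasi-Monte Carlo points are used in a weighted EnKF in \cite{KSW}. Cubature methods have been developed for filtering \cite{LeeLyons} and for McKean--Vlasov SDEs \cite{CM}.

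Our algorithm draws on several of these ideas. Local moment-preserving recombination, and its use between cubature steps \cite{LV}, are due to Litterer and Lyons \cite{LL}. We make recombination unbiased with the random step of the cube method of Deville and Till\'e \cite{DT}. Our lower bound builds on Bakhvalov's bumps with random signs \cite{Bakhvalov}; see \cite{CDMR} for lower bounds in another model with variable sampling cost.

We have two objectives: (i) to couple a recombined subensemble to the multilevel ensemble and prove a cost below $\eps^{-2}$, with an exponent independent of $N$ and no logarithm in the error, and (ii) to prove that the resulting cost is optimal. To our knowledge, neither was known for the mean-field limit of ensemble Kalman methods.

\subsection{Overview of the paper}
Section \ref{sec:notation} fixes notation and Section \ref{sec:frame} describes the algorithm. The upper and lower bounds are stated in Section \ref{sec:conv} and proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:scale} illustrates the exponents, Section \ref{sec:concl} lists open problems, and Appendix \ref{sec:verify} checks the assumptions for the examples.

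\section{Notation and prerequisites}\label{sec:notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\nrm u_p\coloneqq\E[|u|^p]^{1/p}$, and
\[
\br{x_1,\dots,x_k}\coloneqq1+|x_1|+\dots+|x_k|.
\]
All maps are assumed measurable. For a measure $\mu$, let $\mu f\coloneqq\int f\,d\mu$ and $M_r(\mu)\coloneqq\int\br x^r\mu(dx)$. If $\mu$ is a probability measure, Jensen's inequality gives $M_r(\mu)^p\le M_{pr}(\mu)$ for $p\ge1$, and $M_r(\mu)M_{r'}(\mu)\le M_{r+r'}(\mu)$.

For an integer $s\ge1$, a number $q\ge0$ and $f\in C^{s-1}$, let $\nrm f_{s,q}$ be the least constant $c$ such that
\[
|\partial^\alpha f(x)|\le c\br x^q\quad\text{and}\quad|\partial^\alpha f(x)-\partial^\alpha f(x')|\le c\br{x,x'}^q|x-x'|
\]
for all $x,x'$ and $|\alpha|\le s-1$. The case $s=1$ involves no derivatives.

The relation $a\lesssim a'$ means $a\le ca'$, and $a\eqsim a'$ means $a\lesssim a'\lesssim a$. The constant $c$ may depend on $N$, $s$, $\beta$, $\gamma$, the dimensions, the exponents in the norms, the moments of the initial condition and the constants in the assumptions. It never depends on $\eps$, a level or an ensemble size. A family of random variables has \emph{bounded moments} if $\nrm\cdot_p\lesssim1$ for every $p\ge2$.

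\begin{property}[Marcinkiewicz--Zygmund inequality]\label{pr:mz}
Independent centered random vectors $Z_i$ satisfy $\nrm{\sum_iZ_i}_p\lesssim\nrm{(\sum_i|Z_i|^2)^{1/2}}_p\le(\sum_i\nrm{Z_i}_p^2)^{1/2}$ for $p\ge2$. (See \cite[Section 3.8]{Gut}.)
\end{property}

\begin{property}[Kolmogorov's criterion]\label{pr:kol}
Let $D$ be a random field with continuous paths on the closed ball of radius $t$ around $x_0\in\R^k$, and let $r>\max(k,2)$. If $\nrm{D(x)-D(x')}_r\le c|x-x'|$ on this ball, then $\nrm{\sup_x|D(x)-D(x_0)|}_r\le c_{k,r}\,c\,t$. (Apply \cite[Theorem I.2.1]{RY} after rescaling and composing with the projection onto the ball.)
\end{property}

\begin{property}[Composition]\label{pr:comp}
For all $s$ and $q$ there is a $q'$ with $\nrm{f\circ g}_{s,q'}\lesssim\nrm f_{s,q}(1+\nrm g_{s,q})^{q'}$. (Each derivative of $f\circ g$ of order at most $s-1$ is a sum of products of one factor $(\partial^\alpha f)\circ g$ and derivatives of $g$, all of order at most $s-1$.)
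\end{property}

\section{Presentation of the framework}\label{sec:frame}
We first write the mean-field model in a form common to all examples. We then explain how a measure is compressed to few particles, and use this in the multilevel algorithm.

\subsection{Mean-field model}
A stochastic model is written $\G(u,z)$, where $z$ is the model noise; a deterministic model does not depend on $z$. A particle is driven by $\omega=(u_0,(z_n,\xi_n)_{n\ge0})$. Its components are independent, $u_0$ has finite moments of all orders, the $z_n$ are copies of $z$, and $\xi_n\sim\mathcal N(0,I)$. Starting from $\bar u_0=u_0$, set
\begin{equation}\label{eq:mf}
\bar v_n=(\bar u_n,\G(\bar u_n,z_n)),\qquad\bar\theta_n=\E[\phi(\bar v_n)]\in\R^{d_\theta},\qquad\bar u_{n+1}=\Psi_n(\bar v_n,\bar\theta_n,\xi_n).
\end{equation}
Examples \ref{ex:enkf}--\ref{ex:eks} have $\phi(v)=(v,vv^\top)$. The quantity of interest is $F(\bar\theta_N)$ for a given map $F$. As components may be appended to $\phi$, this includes expectations and covariances of observables.

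We say that the problem has \emph{Gaussian structure} if $u_0$ is Gaussian and
\begin{equation}\label{eq:additive}
\Psi_n(v,\theta,\xi)=a_n(v,\theta)+B_n(\theta)\xi,
\end{equation}
where $B_n$ may be singular or zero. All the examples satisfy \eqref{eq:additive}.

\subsection{Recombination}\label{sec:recomb}
Fix an order $s\ge1$. Given a finitely supported probability measure $\mu$ on $\R^d$ and $J\in\mathbb N$, we construct a random probability measure $\mathcal R_J\mu$ in three steps.
\begin{enumerate}
\item Divide $(-1,1)^d$ into $\lceil J^{1/d}\rceil^d$ congruent cubes. Their preimages under $x\mapsto(x_i/(1+|x_i|))_{i=1}^d$ are called \emph{cells}.
\item Within each cell, collect the atoms of $\mu$ into \emph{groups} of mass $1/J$ and at most one lighter group, splitting atoms where necessary.
\item Reduce the groups independently. While a group has more than $k\coloneqq\binom{d+s-1}{d}$ atoms, take $k+1$ of them, with positions $x_i$ and positive weights $w=(w_i)$. Find $\lambda\ne0$ such that $\sum_i\lambda_iP(x_i)=0$ for every polynomial $P$ of degree at most $s-1$. Since $\sum_i\lambda_i=0$, there are largest numbers $t_\pm>0$ with $w\pm t_\pm\lambda\ge0$. Replace $w$ by $w\pm t_\pm\lambda$ with probability $t_\mp/(t_++t_-)$, and delete the atoms of weight zero.
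\end{enumerate}
The sum of the reduced groups is $\mathcal R_J\mu$. For $s=1$, step 3 draws one atom from each group.

The measures that we need to compress are usually not finitely supported. Given $\eps\in(0,1/2]$ and a size $J_b$, we define the \emph{compression} $\mathcal K\pi$ of a probability measure $\pi$ in one of two ways.
\begin{enumerate}[label=(\alph*)]
\item In general, apply $\mathcal R_{J_b}$ to the empirical measure of $\lceil\eps^{-2}\rceil$ independent samples from $\pi$.
\item If $\pi=\mu*\mathcal N(0,BB^\top)$ with $\mu$ finitely supported, add the noise in small portions. Set
\begin{equation}\label{eq:split}
\delta_0=\frac{s\kappa}{2(d+2s)},\qquad m=\lceil1/\delta_0\rceil+2,\qquad\eta=\tfrac12\eps^{\delta_0},\qquad T=\lceil2\eta^{-1}\ln(1/\eps)\rceil,
\end{equation}
and let $t_k=(1-\eta)^k$ and $\Delta_k=t_{k-1}-t_k$. Let $\zeta$ be distributed according to the tensor Gauss--Hermite rule with $m$ nodes per axis. Its law is finitely supported, does not depend on $\eps$, and has the moments of $\mathcal N(0,I)$ up to degree $2m-1$. From $\mu_0=\mu$, compute
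\[
\mu_k^-=\mu_{k-1}*\Law(\sqrt{\Delta_k}\,B\zeta),\qquad\mu_k=\mathcal R_{T^2J_b}\,\mu_k^-,\qquad1\le k\le T,
\]
and return $\mathcal K\pi=\mathcal R_{J_b}\mu_T$.
\end{enumerate}
Every call uses fresh random numbers. Neither version evaluates a forward model.

\subsection{Multilevel simulation algorithm}\label{sec:alg}
Choose a base level $b$ and a finest level $L>b$. The levels $b<\ell\le L$ carry $J_\ell$ fine--coarse pairs, as in \cite{BIS,HLT}. Both members of pair $(\ell,j)$ are driven by the same copy $\omega^{\ell,j}$ of $\omega$, including the initial value, and these copies are independent. Write
\[
v_n^{\ell,\mathrm F,j}=\bigl(u_n^{\ell,\mathrm F,j},\G_\ell(u_n^{\ell,\mathrm F,j},z_n^{\ell,j})\bigr),\qquad v_n^{\ell,\mathrm C,j}=\bigl(u_n^{\ell,\mathrm C,j},\G_{\ell-1}(u_n^{\ell,\mathrm C,j},z_n^{\ell,j})\bigr).
\]
For deterministic models and $s\ge1$, the levels $0,\dots,b$ are replaced by a single weighted subensemble, that is, a finitely supported probability measure $\nu_n$. Define
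\[
\phi_b(x)\coloneqq\phi(x,\G_b(x)),\qquad P_n^\theta f(x)\coloneqq\E\bigl[f\bigl(\Psi_n((x,\G_b(x)),\theta,\xi_n)\bigr)\bigr].
\]
With $\pi_0=\Law(u_0)$, the algorithm is
\begin{subequations}\label{eq:alg}
\begin{gather}
\nu_n=\mathcal K\pi_n,\qquad\hat\theta_n=\nu_n\phi_b+\sum_{\ell=b+1}^L\frac1{J_\ell}\sum_{j=1}^{J_\ell}\bigl(\phi(v_n^{\ell,\mathrm F,j})-\phi(v_n^{\ell,\mathrm C,j})\bigr),\label{eq:theta}\\
\pi_{n+1}=\nu_nP_n^{\hat\theta_n},\qquad u_{n+1}^{\ell,*,j}=\Psi_n(v_n^{\ell,*,j},\hat\theta_n,\xi_n^{\ell,j}),\quad *\in\{\mathrm F,\mathrm C\}.
\end{gather}
\end{subequations}
Its output is $F(\hat\theta_N)$. All particles share the interaction term $\hat\theta_n$, and the base level evaluates $\G_b$ only at the atoms of $\nu_n$. Under Gaussian structure, every $\pi_n$ has the form required by version (b), which we then use. Otherwise we use (a).

General stochastic models are included as the case $s=0$. There we set $b=-1$, use no weighted subensemble, and read all terms that involve level $-1$ as zero.

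As in \cite{BIS}, $\Cost$ denotes the total cost of the forward-model evaluations. We also bound the \emph{overhead}, the number of all other operations. It charges one unit for an arithmetic operation, comparison or rounding, a random draw, or an evaluation of $\phi$, $F$, $\Psi_n$, $a_n$ or $B_n$.

\section{Theoretical properties and convergence}\label{sec:conv}
Throughout, the number of steps $N$ is fixed and $\G_\infty\coloneqq\G$.

\subsection{Assumptions}
\begin{assumption}\label{ass:G}
Each $\G_\ell(\cdot,z)$ is continuous. For every $p\ge2$ there are $c,q$ such that, for all $x,x'\in\R^d$ and $0\le\ell\le\infty$,
\begin{enumerate}[label=(\roman*),nosep]
\item $\nrm{\G_\ell(x,z)-\G_\ell(x',z)}_p\le c\br{x,x'}^q|x-x'|$;
\item $\nrm{\G_\ell(x,z)}_p\le c\br x^q$;
\item $\nrm{\G_\ell(x,z)-\G(x,z)}_p\le c\br x^qh_\ell$;
\item one evaluation of $\G_\ell$ costs at most $c2^{\gamma\ell}$.
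\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:psi}
There are $c,q,\rho>0$ such that $\nrm\phi_{1,q}+\nrm F_{1,q}\le c$ and
\begin{align*}
|\Psi_n(v',\theta',\xi)|&\le c\br{v',\theta',\xi}^q,\\
|\Psi_n(v,\theta,\xi)-\Psi_n(v',\theta',\xi)|&\le c\br{v,v',\theta',\xi}^q\bigl(|v-v'|+|\theta-\theta'|\bigr)
\end{align*}
for all $n<N$, all $v,v',\theta',\xi$, and all $\theta$ with $|\theta-\bar\theta_n|\le\rho$.
\end{assumption}

\begin{assumption}[Order $s$]\label{ass:s}
If $s\ge1$, the models are deterministic and there are $c,q$ such that $\nrm{\G_\ell}_{s,q}\le c$, $\nrm\phi_{s,q}\le c$ and $\nrm{\Psi_n(\cdot,\bar\theta_n,\xi)}_{s,q}\le c\br\xi^q$ for all $\ell<\infty$, $n<N$ and $\xi$. Nothing is required if $s=0$.
\end{assumption}

\begin{remark}[Relation to the assumptions of \cite{BIS}]\label{rem:compare}
Assumption 1 of \cite{BIS} gives, for each $p$, numbers $r,d_0$ such that the analogues of (i)--(iii) hold without weights for random inputs with $\nrm{u_i}_r\le d_0$. Take $u_1=x\mathbf 1_E$ and $u_2=x'\mathbf 1_E$, where $E$ is independent of $z$ and has probability $\min\{1,(d_0/\br{x,x'})^r\}$. Restricting the norms to $E$ yields our (i)--(iii) with $q=r/p$, and $\ell=\infty$ follows in the limit. For deterministic models, (i) implies continuity, and Assumptions \ref{ass:G} and \ref{ass:psi} imply Assumption \ref{ass:s} with $s=1$. Hence \emph{every deterministic hierarchy admitted in \cite{BIS} is admitted here with $s=1$}.

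Our setting is more specific in that the statistics are functions of expectations, the bounds on $\Psi_n$ are pointwise, and stochastic models are continuous in $x$. Appendix \ref{sec:verify} shows that all four methods analyzed in \cite{BIS} are covered.
\end{remark}

\subsection{Convergence rates}
Both theorems are expressed through
\begin{equation}\label{eq:W}
W_s(\eps)\coloneqq\begin{cases}\eps^{-2(d+s\kappa)/(d+2s)}&\text{if }\beta>\gamma,\\ \eps^{-2}\log(1/\eps)^2&\text{if }\beta=\gamma,\\ \eps^{-\kappa}&\text{if }\beta<\gamma.\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:G}--\ref{ass:s} hold with an integer $s\ge0$, and let $\eps\in(0,1/2]$. Choose $L=\lceil2\log_2(1/\eps)/\beta\rceil$. If $s=0$, let $b=-1$; otherwise let
\begin{equation}\label{eq:base}
b=\Bigl\lfloor\frac{2sL}{d+2s}\Bigr\rfloor,\qquad J_b=\bigl\lceil\eps^{-2d/(d+2s)}\bigr\rceil.
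\end{equation}
For $b<\ell\le L$, let
\begin{equation}\label{eq:J}
J_\ell=\bigl\lceil\eps^{-2}A\,h_\ell^{1+\kappa/2}\bigr\rceil,\qquad A\coloneqq\sum\nolimits_{k=b}^Lh_k^{1-\kappa/2}.
\end{equation}
Then, for every $p\ge2$, algorithm \eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
\nrm{F(\hat\theta_N)-F(\bar\theta_N)}_p+\max_{n\le N}\nrm{\hat\theta_n-\bar\theta_n}_p\lesssim\eps,\qquad\Cost\lesssim W_s(\eps).
\end{equation}
The overhead is $\lesssim W_s(\eps)$ under Gaussian structure, and $\lesssim W_s(\eps)+\eps^{-2}$ in general.
\end{theorem}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

Compared with \eqref{eq:old}, the factor $\log(1/\eps)^N$ is absent in all regimes. The main gain is for $\beta>\gamma$ and $s\ge1$, where the cost exponent becomes
\[
\frac{2(d+s\kappa)}{d+2s}=\kappa+(2-\kappa)\frac d{d+2s}<2.
\]
Together with Remark \ref{rem:compare}, this gives the following.

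\begin{corollary}
Let the models be deterministic, let $\beta>\gamma$, and let Assumptions \ref{ass:G} and \ref{ass:psi} hold. Then an $L^p$ error $\mathcal O(\eps)$ is attained at cost $\mathcal O(\eps^{-2+2(2-\kappa)/(d+2)})$. If Assumption \ref{ass:s} holds for every $s$, it is attained at cost $\mathcal O(\eps^{-\kappa-\delta})$ for every $\delta>0$.
\end{corollary}

For the lower bound we fix a \emph{test problem}: EKI with a scalar model, $u_0\sim\mathcal N(0,I_d)$, $\tau_n=\Gamma=y=1$, and $z$ uniform on $[0,1)$. The target $Q$ is the first component of $\E[\bar u_N]$. Let $\mathcal H_s$ be the class of hierarchies with
\[
|\G_\ell(x,z)-\G(x,z)|\le h_\ell,\qquad\nrm{\G_\ell(\cdot,z)}_{\max(s,1),0}\le1\qquad\text{for all }x,\ z\text{ and }\ell\le\infty,
\]
which are moreover deterministic if $s\ge1$. An \emph{algorithm} is any randomized procedure that adaptively selects triples $(\ell,x,z)$ with $\ell<\infty$, pays $2^{\gamma\ell}$ to learn $\G_\ell(x,z)$, and almost surely stops with an output $\hat Q$. All its other work is free.

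\begin{theorem}\label{thm:lower}
Let $N\ge1$, $d\ge1$, $s\ge0$ and $\beta,\gamma>0$. There are $c,\eps_0>0$ with the following property. If $\eps\le\eps_0$ and an algorithm satisfies $\nrm{\hat Q-Q}_2\le\eps$ for every hierarchy in $\mathcal H_s$, then its expected cost is at least $cW_s(\eps)$ for some hierarchy in $\mathcal H_s$.
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

\begin{remark}[On optimality]
The test problem has Gaussian structure and satisfies the assumptions with constants uniform over $\mathcal H_s$. Its worst-case complexity is therefore of exact order $W_s(\eps)$, whether or not overhead is counted. A change to the algorithm of \cite{BIS} is needed to reach this order when $s\ge1$ and $\beta>\gamma$. Indeed, for $\G_\ell\equiv0$ that algorithm returns the average of $J_0$ standard Gaussians, so it needs $J_0\ge\eps^{-2}$ under any allocation.
\end{remark}

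\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
We analyze the compression first (Lemmas \ref{lem:R} and \ref{lem:K}), then the particle pairs (Lemmas \ref{lem:frozen}--\ref{lem:feedback}), and finally the weighted subensemble (Lemma \ref{lem:base}). Lemmas \ref{lem:R}, \ref{lem:K} and \ref{lem:base} concern $s\ge1$ only. The parameter choices give
\begin{equation}\label{eq:scales}
h_L\eqsim\eps,\qquad h_b\eqsim\eps^{2s/(d+2s)},\qquad\text{and, if }s\ge1,\quad J_b\eqsim(h_b/\eps)^2,\quad J_b^{-1/2-s/d}\le\eps,
\end{equation}
as well as
\begin{equation}\label{eq:sums}
\sum_{\ell=b+1}^L\frac{h_\ell^2}{J_\ell}\le\eps^2,\qquad\sum_{\ell=b+1}^L\frac1{J_\ell}\le h_L^{-2}\sum_{\ell=b+1}^L\frac{h_\ell^2}{J_\ell}\lesssim1.
\end{equation}

\begin{lemma}\label{lem:R}
Let $\mu$ be a probability measure with $n_\mu$ atoms. Then $\mathcal R_J\mu$ has $\lesssim J$ atoms, is computed in $\lesssim n_\mu+J$ operations, and satisfies $\E[\mathcal R_J\mu]=\mu$. For $p\ge2$ and $q\ge0$,
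\[
\nrm{(\mathcal R_J\mu-\mu)f}_p\lesssim J^{-1/2-s/d}\,\nrm f_{s,q}\,M_{p(q+2s)}(\mu)^{1/p}.
\]
\end{lemma}
\begin{proof}
There are at most $J+\lceil J^{1/d}\rceil^d\lesssim J$ groups, and forming a group splits at most one atom. A move in step 3 takes $\lesssim1$ operations, deletes at least one atom, and has conditional mean zero. This proves the first three claims.

Let $\nrm f_{s,q}\le1$. Denote the groups by $\mu^i$ and their reductions by $\tilde\mu^i$. The cell of group $i$ is a product of intervals; let $x^0$ be the point of its closure nearest to the origin. For $x$ in the cell, each coordinate $x_k^0$ lies between $0$ and $x_k$, so
\[
|x_k-x_k^0|=(1+|x_k|)(1+|x_k^0|)\,\Bigl|\frac{x_k}{1+|x_k|}-\frac{x^0_k}{1+|x^0_k|}\Bigr|\le2J^{-1/d}\br x^2.
\]
This also holds in the unbounded cells. The Taylor polynomial $f^i$ of $f$ at $x^0$ of degree $s-1$ therefore satisfies, on the cell,
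\[
|f(x)-f^i(x)|\le c\br x^q|x-x^0|^s\le c'J^{-s/d}\br x^{q+2s}\eqqcolon e(x).
\]
Step 3 preserves the integral of $f^i$. Hence $Z_i\coloneqq(\tilde\mu^i-\mu^i)f=(\tilde\mu^i-\mu^i)(f-f^i)$, and these variables are independent and centered. Since $\tilde\mu^i+\mu^i$ has mass at most $2/J$, the Cauchy--Schwarz inequality gives $|Z_i|^2\le(2/J)(\tilde\mu^i+\mu^i)(e^2)$. Thus $\sum_i|Z_i|^2\le(4/J)\,\mu'(e^2)$ for the probability measure $\mu'=(\mathcal R_J\mu+\mu)/2$. By Property \ref{pr:mz}, Jensen's inequality and $\E\mu'=\mu$,
\[
\E\Bigl|\sum\nolimits_iZ_i\Bigr|^p\lesssim J^{-p/2}\,\E[\mu'(e^p)]=J^{-p/2}\mu(e^p).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:K}
Let $\pi$ have finite moments of all orders. In both versions, $\mathcal K\pi$ has $\lesssim J_b$ atoms and $\E[M_r(\mathcal K\pi)]\lesssim M_r(\pi)$ for every $r\ge2$. For all $p\ge2$ and $q\ge0$ there is an $r$ such that
\begin{equation}\label{eq:K}
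\nrm{(\mathcal K\pi-\pi)f}_p\lesssim\eps\,\nrm f_{s,q}\,M_r(\pi).
\end{equation}
The constants do not depend on $\pi$. If $\mu$ has $\lesssim J_b$ atoms, version (b) takes $\lesssim J_bh_b^{-\kappa}$ operations.
\end{lemma}
\begin{proof}
The number of atoms is given by Lemma \ref{lem:R}. Let $\nrm f_{s,q}\le1$.

In version (a), let $\hat\pi$ be the empirical measure. Then $\E[\mathcal K\pi]=\E\hat\pi=\pi$, and Property \ref{pr:mz} gives $\nrm{(\hat\pi-\pi)f}_p\lesssim\eps M_{pq}(\pi)^{1/p}$. Lemma \ref{lem:R}, applied conditionally on $\hat\pi$, and \eqref{eq:scales} give $\nrm{(\mathcal K\pi-\hat\pi)f}_p\lesssim\eps M_{p(q+2s)}(\pi)^{1/p}$. This settles version (a).

For version (b), we begin with the moments. Both $|x|$ and $|B\xi|$ are at most $(|x+B\xi|+|x-B\xi|)/2$, and $|B|=\nrm{B\xi}_2$. Therefore
\begin{equation}\label{eq:muB}
M_r(\mu)+\br B^r\lesssim M_r(\pi),\qquad r\ge2.
\end{equation}
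Recombination is unbiased, so $\E\mu_k=\E\mu_k^-=\mu*\Law(B\sum_{i\le k}\sqrt{\Delta_i}\,\zeta_i)$ with independent copies $\zeta_i$ of $\zeta$. Since $\sum_i\Delta_i\le1$, the sums $\sum_{i\le k}\sqrt{\Delta_i}\,\zeta_i$ have bounded moments by Property \ref{pr:mz}. It follows that, uniformly in $k$,
\begin{equation}\label{eq:muk}
\E[M_r(\mu_k)]=\E[M_r(\mu_k^-)]\lesssim M_r(\pi).
\end{equation}
The same bound holds for $\mathcal K\pi$, because $\E[\mathcal K\pi]=\E\mu_T$.

Define $f_k(x)\coloneqq\E f(x+\sqrt{t_k}B\xi)$. Then $\pi f=\mu_0f_0$ and $\nrm{f_k}_{s,q}\lesssim\br B^q$, and
\begin{equation}\label{eq:four}
(\mathcal K\pi-\pi)f=(\mathcal K\pi-\mu_T)f+\mu_T(f-f_T)+\sum_{k=1}^T(\mu_k-\mu_k^-)f_k+\sum_{k=1}^T(\mu_k^-f_k-\mu_{k-1}f_{k-1}).
\end{equation}
We bound the $p$-norms of the four terms. Each time, \eqref{eq:muB} and \eqref{eq:muk} absorb the moments and the powers of $\br B$ into $M_r(\pi)$, for a sufficiently large $r$.

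The first term is $\lesssim\eps M_r(\pi)$ by Lemma \ref{lem:R} and \eqref{eq:scales}. So is the second, since $t_T\le e^{-\eta T}\le\eps^2$ and $|f(x)-f_T(x)|\lesssim\sqrt{t_T}\br x^q\br B^{q+1}$. By Lemma \ref{lem:R}, applied conditionally on each $\mu_k^-$, the third is $\lesssim T(T^2J_b)^{-1/2-s/d}M_r(\pi)\le\eps M_r(\pi)$.

For the fourth term, fix $x$ and $k$, let $\varrho$ be the standard Gaussian density, and put
\[
\chi(w)\coloneqq f_k(x+\sqrt{t_k}Bw)=\int f(x+\sqrt{t_k}Bw')\,\varrho(w'-w)\,dw'.
\]
Differentiating $\varrho$ shows that $\chi$ is smooth, with $|\partial^\alpha\chi(w)|\lesssim\br x^q\br B^q\br w^q$ for $|\alpha|=2m$. This uses neither derivatives of $f$ nor invertibility of $B$. Let $\lambda^2=\Delta_k/t_k=\eta/(1-\eta)\le2\eta\le1$. Expand $\chi$ at $0$ to degree $2m-1$. The moments of $\zeta$ and $\xi$ agree up to that degree, so
\[
\bigl|\E f_k(x+\sqrt{\Delta_k}B\zeta)-f_{k-1}(x)\bigr|=|\E\chi(\lambda\zeta)-\E\chi(\lambda\xi)|\lesssim\eta^m\br x^q\br B^q.
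\]
We integrate against $\mu_{k-1}$ and sum over $k$. By \eqref{eq:split}, $T\eta^m\lesssim\eps^{1+\delta_0}\ln(1/\eps)\lesssim\eps$, which proves \eqref{eq:K}.

Finally, each of the $T$ rounds handles $\lesssim T^2J_b$ atoms, and $T^3\lesssim\eps^{-4\delta_0}\eqsim h_b^{-\kappa}$.
\end{proof}

For the pairs, fix $n\le N$. We use auxiliary particles whose interaction terms are a prescribed sequence $\vartheta=(\theta_0,\dots,\theta_{n-1})$. For $0\le\ell\le\infty$, let $X_0^\ell=u_0$ and
\[
V_k^\ell=(X_k^\ell,\G_\ell(X_k^\ell,z_k)),\qquad X_{k+1}^\ell=\Psi_k(V_k^\ell,\theta_k,\xi_k),\qquad Y^\ell(\vartheta;\omega)\coloneqq\phi(V_n^\ell),
\]
with $Y^{-1}\coloneqq0$. Define the random field
\[
D(\vartheta)\coloneqq\sum_{\ell=b+1}^L\frac1{J_\ell}\sum_{j=1}^{J_\ell}\bigl(Y^\ell(\vartheta;\omega^{\ell,j})-Y^{\ell-1}(\vartheta;\omega^{\ell,j})\bigr).
\]
Let $\bar\vartheta=(\bar\theta_k)_{k<n}$, $\hat\vartheta=(\hat\theta_k)_{k<n}$ and $\mathcal B=\{\vartheta:|\vartheta-\bar\vartheta|\le\rho\}$. By construction,
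\begin{equation}\label{eq:decomp}
\bar\theta_n=\E Y^\infty(\bar\vartheta)\qquad\text{and}\qquad\hat\theta_n=\nu_n\phi_b+D(\hat\vartheta).
\end{equation}
Assumptions \ref{ass:G} and \ref{ass:psi} imply that $D$ has continuous paths on $\mathcal B$.

\begin{lemma}\label{lem:frozen}
For all deterministic $\vartheta,\vartheta'\in\mathcal B$, all $\ell\ge0$ and all $p\ge2$,
\[
\nrm{Y^\ell(\vartheta)}_p\lesssim1,\qquad\nrm{Y^\ell(\vartheta)-Y^\ell(\vartheta')}_p\lesssim|\vartheta-\vartheta'|,\qquad\nrm{Y^\ell(\vartheta)-Y^\infty(\vartheta)}_p\lesssim h_\ell.
\]
\end{lemma}
\begin{proof}
The states at time $k$ are independent of $z_k$, so Assumption \ref{ass:G} applies conditionally on them. By induction, part (ii) and the growth bound on $\Psi_k$ show that $X_k^\ell$ and $V_k^\ell$ have bounded moments.

Let $(X_k,V_k)$ belong to $(\ell,\vartheta)$. Let $(X_k',V_k')$ belong either to $(\ell,\vartheta')$, in which case we put $e=|\vartheta-\vartheta'|$, or to $(\infty,\vartheta)$, in which case $e=h_\ell$. Suppose that $\nrm{X_k-X_k'}_p\lesssim e$ for all $p$, as is true for $k=0$. Assumption \ref{ass:G}(i, iii) and H\"older's inequality give
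\[
\nrm{V_k-V_k'}_p\lesssim\bigl\lVert\br{X_k,X_k'}^q(|X_k-X_k'|+e)\bigr\rVert_p\lesssim e
\]
for all $p$. Assumption \ref{ass:psi} and H\"older's inequality then give the same bound for $X_{k+1}-X_{k+1}'$. At $k=n$, we conclude with $\nrm\phi_{1,q}\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:D}
For all deterministic $\vartheta,\vartheta'\in\mathcal B$ and all $p\ge2$,
\[
\nrm{D(\bar\vartheta)+\E Y^b(\bar\vartheta)-\bar\theta_n}_p\lesssim\eps,\qquad\nrm{D(\vartheta)-D(\vartheta')}_p\lesssim|\vartheta-\vartheta'|.
\]
\end{lemma}
\begin{proof}
The expectation telescopes: $\E D(\vartheta)=\E Y^L(\vartheta)-\E Y^b(\vartheta)$. By Lemma \ref{lem:frozen}, the means of the two random variables in the statement are thus $\lesssim h_L$ and $\lesssim|\vartheta-\vartheta'|$. Their centered parts are sums of independent terms indexed by $(\ell,j)$. Property \ref{pr:mz} and Lemma \ref{lem:frozen} bound the $p$-norms of these parts by multiples of
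\[
\Bigl(\sum\nolimits_{\ell=b+1}^Lh_\ell^2/J_\ell\Bigr)^{1/2}\qquad\text{and}\qquad|\vartheta-\vartheta'|\Bigl(\sum\nolimits_{\ell=b+1}^L1/J_\ell\Bigr)^{1/2},
\]
respectively. Now use \eqref{eq:scales} and \eqref{eq:sums}.
\end{proof}

The next two lemmas rely on the induction hypothesis
\begin{equation}\label{eq:IH}
\nrm{\hat\theta_k-\bar\theta_k}_p\lesssim\eps\qquad\text{for all }k<n\text{ and all }p\ge2.
\end{equation}
Since $\hat\vartheta$ depends on every $\omega^{\ell,j}$, it cannot be inserted into Lemma \ref{lem:D}. As is customary for empirical processes with estimated parameters, we pass through a local supremum.

\begin{lemma}\label{lem:feedback}
If \eqref{eq:IH} holds, then $\nrm{D(\hat\vartheta)-D(\bar\vartheta)}_p\lesssim\eps$ for all $p\ge2$.
\end{lemma}
\begin{proof}
The difference vanishes for $n=0$, so let $n\ge1$. We first record a crude bound. By \eqref{eq:IH}, the $\hat\theta_k$ with $k<n$ have bounded moments. Moreover, $u_k^{\ell,*,j}$ is independent of $z_k^{\ell,j}$. Assumption \ref{ass:G}(ii), the growth bound on $\Psi_k$ and induction on $k$ show that all $v_k^{\ell,*,j}$ with $k\le n$ have bounded moments. With Lemma \ref{lem:frozen}, this gives $\nrm{D(\hat\vartheta)-D(\bar\vartheta)}_{2p}\lesssim L$.

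Let $S(t)$ be the supremum of $|D(\vartheta)-D(\bar\vartheta)|$ over $|\vartheta-\bar\vartheta|\le\min(t,\rho)$. Lemma \ref{lem:D} and Property \ref{pr:kol}, with $r>\max(nd_\theta,2p)$, give $\nrm{S(t)}_{2p}\lesssim t$. With $Z\coloneqq|\hat\vartheta-\bar\vartheta|$, we have pathwise
\[
|D(\hat\vartheta)-D(\bar\vartheta)|\le S(\eps)+\sum_{i\ge0}S(2^{i+1}\eps)\mathbf 1_{Z>2^i\eps}+|D(\hat\vartheta)-D(\bar\vartheta)|\mathbf 1_{Z>\rho}.
\]
Markov's inequality and $\nrm Z_{4p}\lesssim\eps$ yield $\nrm{\mathbf 1_{Z>t}}_{2p}\lesssim(\eps/t)^2$. By H\"older's inequality,
\[
\nrm{D(\hat\vartheta)-D(\bar\vartheta)}_p\lesssim\eps+\sum_{i\ge0}2^{i+1}\eps\,4^{-i}+L\eps^2\lesssim\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:base}
If \eqref{eq:IH} holds, then $\nrm{\nu_n\phi_b-\E Y^b(\bar\vartheta)}_p\lesssim\eps$ for all $p\ge2$.
\end{lemma}
\begin{proof}
Each compression uses fresh random numbers, so Lemma \ref{lem:K} applies conditionally on its input. In particular, $\E M_r(\nu_k)\lesssim\E M_r(\pi_k)$. By the growth bounds, for each $r$ there is an $r'$ with $M_r(\pi_{k+1})\lesssim\br{\hat\theta_k}^{r'}M_{r'}(\nu_k)$. The Cauchy--Schwarz inequality, \eqref{eq:IH} and induction on $k$ give
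\begin{equation}\label{eq:numom}
\E M_r(\pi_k)+\E M_r(\nu_k)\lesssim1\qquad\text{for all }k\le n\text{ and }r\ge2.
\end{equation}

We use the backward decomposition familiar from particle filters \cite{DelMoral}. Define the deterministic functions $\varphi_n\coloneqq\phi_b$ and $\varphi_k\coloneqq P_k^{\bar\theta_k}\varphi_{k+1}$ for $k<n$, so that $\pi_0\varphi_0=\E Y^b(\bar\vartheta)$. There is a $q$ such that $\nrm{\varphi_k}_{s,q}\lesssim1$ for all $k\le n$, uniformly in $b$. For $k=n$, this follows from Assumption \ref{ass:s} and Property \ref{pr:comp}. If it holds for $k+1$, the same two facts bound the $(s,q')$-norm of $x\mapsto\varphi_{k+1}(\Psi_k((x,\G_b(x)),\bar\theta_k,\xi))$ by a polynomial in $|\xi|$, for some $q'$. Integrating over $\xi$ gives the claim for $k$.

Since $\pi_{k+1}=\nu_kP_k^{\hat\theta_k}$, we have the identity
\[
\nu_n\varphi_n-\pi_0\varphi_0=\sum_{k=0}^n(\nu_k-\pi_k)\varphi_k+\sum_{k=0}^{n-1}\nu_k\bigl(P_k^{\hat\theta_k}-P_k^{\bar\theta_k}\bigr)\varphi_{k+1}.
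\]
By \eqref{eq:K} and \eqref{eq:numom}, each term of the first sum has $p$-norm $\lesssim\eps\nrm{M_r(\pi_k)}_p\lesssim\eps$. By Assumption \ref{ass:psi} and the Lipschitz bound on $\varphi_{k+1}$, each term of the second sum is pathwise $\lesssim M_r(\nu_k)\br{\hat\theta_k}^r|\hat\theta_k-\bar\theta_k|$ for some $r$. Its $p$-norm is $\lesssim\eps$ by H\"older's inequality, \eqref{eq:IH} and \eqref{eq:numom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Hypothesis \eqref{eq:IH} is empty for $n=0$. If it holds for some $n\le N$, then \eqref{eq:decomp} gives
\[
\hat\theta_n-\bar\theta_n=\bigl(\nu_n\phi_b-\E Y^b(\bar\vartheta)\bigr)+\bigl(D(\hat\vartheta)-D(\bar\vartheta)\bigr)+\bigl(D(\bar\vartheta)+\E Y^b(\bar\vartheta)-\bar\theta_n\bigr),
\]
where the first bracket is zero if $s=0$. Lemmas \ref{lem:D}--\ref{lem:base} give $\nrm{\hat\theta_n-\bar\theta_n}_p\lesssim\eps$ for all $p$, which closes the induction. The bound for $F(\hat\theta_N)$ follows from $\nrm F_{1,q}\lesssim1$ and H\"older's inequality.

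By Lemma \ref{lem:K}, \eqref{eq:J} and \eqref{eq:scales},
\[
\Cost\lesssim\eps^{-2}h_b^{2-\kappa}+\sum_{\ell=b+1}^L\bigl(\eps^{-2}Ah_\ell^{1-\kappa/2}+h_\ell^{-\kappa}\bigr)\lesssim\eps^{-2}A^2.
\]
Here we used $\sum_{\ell\le L}h_\ell^{-\kappa}\lesssim\eps^{-2}h_L^{2-\kappa}$ and $h_b^{2-\kappa},h_L^{2-\kappa}\le A^2$. For $\kappa<2$, $\kappa=2$ and $\kappa>2$, the quantity $A^2$ is $\lesssim h_b^{2-\kappa}$, $L^2$ and $h_L^{2-\kappa}$, respectively. In each case, \eqref{eq:scales} gives $\eps^{-2}A^2\lesssim W_s(\eps)$.

The overhead of the pairs is $\lesssim\sum_\ell J_\ell\lesssim W_s(\eps)$. A compression takes $\lesssim J_bh_b^{-\kappa}\lesssim W_s(\eps)$ operations in version (b). In version (a) it takes $\lesssim\eps^{-2}$, if atoms are drawn by the alias method.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We first show that, for a small forward model, the target is close to a linear functional of $\G$. We then hide independent signs in the hierarchy and bound what each evaluation reveals.

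\begin{lemma}\label{lem:lin}
In the test problem, suppose that $|\G|\le a\le1$ and that each $\G(\cdot,z)$ is $1$-Lipschitz. Let $\mathsf m\coloneqq\E[u_0\G(u_0,z_0)]$. Then $|\E\bar u_N-N\mathsf m|\lesssim a|\mathsf m|$, with a constant that depends only on $N$ and $d$.
\end{lemma}
\begin{proof}
With $g_n=\G(\bar u_n,z_n)$, the dynamics are
\[
\bar u_{n+1}=\bar u_n+K_n(1-g_n+\xi_n),\qquad K_n=\frac{\Cov(\bar u_n,g_n)}{1+\operatorname{Var}g_n}\in\R^d.
\]
We prove $|K_n-\mathsf m|\lesssim a|\mathsf m|$ by induction. Assume it for all $k<n$, so that $|K_k|\lesssim|\mathsf m|$. Write $\bar u_n=u_0+w+e$, where $w=\sum_{k<n}K_k(1+\xi_k)$ and $e=-\sum_{k<n}K_kg_k$. Then $w$ is independent of $(u_0,z_n)$, $\nrm w_2\lesssim|\mathsf m|$ and $|e|\lesssim a|\mathsf m|$. Since $\E u_0=0$,
\[
\bigl|\Cov(\bar u_n,g_n)-\E[u_0\G(u_0+w,z_n)]\bigr|\le a\nrm{w+e}_2+\E[|u_0||e|]\lesssim a|\mathsf m|.
\]
Let $\Phi(x)=x\varrho(x)$, with $\varrho$ the density of $u_0$, and note that $\nabla\Phi$ is integrable. A change of variables gives
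\[
\bigl|\E[u_0\G(u_0+w,z_n)]-\mathsf m\bigr|=\Bigl|\E\int\G(x,z_n)\bigl(\Phi(x-w)-\Phi(x)\bigr)dx\Bigr|\lesssim a\,\E|w|\lesssim a|\mathsf m|.
\]
As $\operatorname{Var}g_n\le a^2$, the claim for $K_n$ follows. Finally, $\E\bar u_N=\sum_{n<N}K_n(1-\E g_n)$ and $|\E g_n|\le a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Choice of levels.} Let $t\in(0,1/2]$, and define $L$ and $b$ as in Theorem \ref{thm:upper} with $t$ in place of $\eps$, except that $b=0$ if $s=0$. No constant below depends on $t$. Put
\[
\Lambda=\begin{cases}\{b\}&\text{if }\beta>\gamma,\\ \{\ell\in\mathbb N:(b+L)/2\le\ell\le L\}&\text{if }\beta=\gamma,\\ \{L\}&\text{if }\beta<\gamma,\end{cases}\qquad I_\ell=\bigl\lceil(|\Lambda|h_\ell^2/t^2)^{1/d}\bigr\rceil^d.
\]
Note that $L-b\eqsim L$ and $h_\ell\gtrsim t$ on $\Lambda$. By \eqref{eq:W} and \eqref{eq:scales}, every $\ell\in\Lambda$ satisfies
\begin{equation}\label{eq:lowscales}
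I_\ell\eqsim|\Lambda|h_\ell^2/t^2,\qquad W_s(t)\eqsim t^{-2}|\Lambda|^2h_\ell^{2-\kappa}.
\end{equation}

\emph{A random hierarchy.} Fix a smooth nonzero $\psi\colon\R^d\to[0,1]$ with support in $(1,2)^d$. For $\ell\in\Lambda$ and $1\le i\le I_\ell$, we define functions $\psi_{\ell,i}$ such that, for each $\ell$, at most one of them is nonzero at any point. If $s\ge1$, divide $[1,2]^d$ into $I_\ell$ congruent cubes and let $\psi_{\ell,i}$ be $\psi$ with its argument rescaled to cube $i$. If $s=0$, let $\psi_{\ell,i}(x,z)=\psi(x)\mathbf 1_{i-1\le I_\ell z<i}$. With independent uniform signs $\sigma_{\ell,i}\in\{-1,1\}$ and a constant $c_0>0$, set
\[
\G_k=c_0\sum_{\ell\in\Lambda,\ \ell\le k}h_\ell\sum_{i=1}^{I_\ell}\sigma_{\ell,i}\psi_{\ell,i},\qquad0\le k\le\infty.
\]
Summing geometric series gives $|\G|\lesssim c_0$ and $|\G_k-\G|\lesssim c_0h_k$. If $s=0$, it also gives $\nrm{\G_k(\cdot,z)}_{1,0}\lesssim c_0$. If $s\ge1$, then $t^{2s/d}\eqsim h_b^{1+2s/d}$, and so
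\[
\nrm{\G_k}_{s,0}\lesssim c_0\sum_{\ell\in\Lambda}h_\ell I_\ell^{s/d}\lesssim c_0|\Lambda|^{s/d}\sum_{\ell\in\Lambda}(h_\ell/h_b)^{1+2s/d}\lesssim c_0.
\]
The last step is immediate when $|\Lambda|=1$. When $\beta=\gamma$, it holds because $h_\ell/h_b\le2^{-\beta(L-b)/4}$ decays exponentially in $L$. For small $c_0$, the hierarchy thus belongs to $\mathcal H_s$ for every choice of signs.

\emph{Reduction to a sum of signs.} We have $\mathsf m=\sum_{\ell,i}\sigma_{\ell,i}\,c_0h_\ell\,\E[u_0\psi_{\ell,i}(u_0,z_0)]$. Write its first component as $\mathsf m_1=\sum_{\ell,i}\sigma_{\ell,i}w_{\ell,i}$, and let $V=\sum_{\ell,i}w_{\ell,i}^2$. From now on, expectations and norms include the average over the signs. All coordinates lie in $[1,2]$ on the supports, so $\nrm{\mathsf m}_2\le2\sqrt{dV}$. Lemma \ref{lem:lin} gives $\nrm{Q-N\mathsf m_1}_2\lesssim c_0\sqrt V$, with a constant independent of $c_0$. We fix $c_0$ small enough that also
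\begin{equation}\label{eq:linerr}
\nrm{Q-N\mathsf m_1}_2\le\sqrt V/4.
\end{equation}
The Gaussian density is bounded above and below on $[1,2]^d$, so $w_{\ell,i}\eqsim h_\ell/I_\ell$. By \eqref{eq:lowscales},
\begin{equation}\label{eq:w}
V\eqsim\sum_{\ell\in\Lambda}\frac{h_\ell^2}{I_\ell}\eqsim t^2,\qquad w_{\ell,i}^2\eqsim\frac{t^4}{|\Lambda|^2h_\ell^2}\eqsim\frac{V\,2^{\gamma\ell}}{W_s(t)}.
\end{equation}

\emph{Information per unit cost.} When the algorithm evaluates $\G_k(x,z)$, we reveal every sign $\sigma_{\ell,i}$ with $\ell\le k$ and $\psi_{\ell,i}(x,z)\ne0$. These signs determine the answer, and there is at most one per level. By \eqref{eq:w} and $\sum_{\ell\le k}2^{\gamma\ell}\lesssim2^{\gamma k}$, the sum $R$ of $w_{\ell,i}^2$ over all signs revealed during the run satisfies
\[
R\lesssim V\,\Cost/W_s(t).
\]
Hence there is a $c_1>0$ such that $\E[\Cost]\le c_1W_s(t)$ implies $\E R\le V/2$.

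Fix the algorithm's internal randomness. Whether a given sequence of queries and revealed signs occurs depends only on the signs revealed in that sequence. Conditionally on it, $\hat Q$ is therefore fixed, while the remaining signs are independent and uniform. It follows that $\E|\hat Q-N\mathsf m_1|^2\ge N^2(V-\E R)$. If $\E[\Cost]\le c_1W_s(t)$, then \eqref{eq:linerr} and \eqref{eq:w} give
\[
\nrm{\hat Q-Q}_2\ge\sqrt{V/2}-\sqrt V/4\ge c_2t
\]
for some $c_2>0$. For small $\eps$, choose $t=2\eps/c_2$. An algorithm with error at most $\eps$ on all of $\mathcal H_s$ must then have $\E[\Cost]>c_1W_s(t)\gtrsim W_s(\eps)$. This is an average over the signs, so the bound holds for at least one choice of them.
\end{proof}

\section{Scaling examples}\label{sec:scale}
The rates reported for the two experiments in \cite{BIS}, $(\beta,\gamma)=(2,1)$ and $(1,1/2)$, both give $\kappa=1$. For this value, single-level simulation has cost exponent $3$ and \eqref{eq:old} has exponent $2$. Table \ref{tab} lists the optimal exponents.

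\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
&$s=0$&$s=1$&$s=2$&$s=8$&$s\to\infty$\\
\midrule
$d=1$&$2$&$4/3$&$6/5$&$18/17$&$1$\\
$d=4$&$2$&$5/3$&$3/2$&$6/5$&$1$\\
$d=16$&$2$&$17/9$&$9/5$&$3/2$&$1$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\eps$ in $W_s(\eps)$ for $\kappa=1$.}\label{tab}
\end{table}

Large values of $s$ arise in elliptic inverse problems. Consider $-\nabla\cdot(a(\cdot,u)\nabla p)=f$ on a bounded domain with zero boundary values. Suppose that $a\ge a_{\min}>0$ and that $u\mapsto a(\cdot,u)\in L^\infty$ is smooth, bounded, and has bounded derivatives of every order. Let $\G_\ell(u)$ consist of bounded linear functionals on $H_0^1$, applied to a conforming Galerkin solution. Differentiating the Galerkin equations in $u$ and using coercivity bounds each derivative of $\G_\ell$ independently of the mesh. The condition on $\G_\ell$ in Assumption \ref{ass:s} thus holds for all $s$.

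These comparisons are asymptotic, and we report no numerical experiments. The constants grow rapidly with $d$ and $s$, particularly in version (b), so in high dimension the gain may appear only at very small tolerances.

\section{Conclusions}\label{sec:concl}
For a fixed number of steps, the mean-field limits of the EnKF, DEnKF, EKI and EKS can be computed to error $\mathcal O(\eps)$ at cost $\mathcal O(W_s(\eps))$ with one globally coupled ensemble. For deterministic models with $\beta>\gamma$, this improves on \cite{BIS} by a power of $\eps$, even without additional smoothness. No algorithm has a smaller worst-case order under our assumptions, as EKI already shows.

Our constants depend on $N$, and bounds that are uniform in time would require a stability hypothesis. Theorem \ref{thm:lower} also leaves room for gains on smaller classes, for instance hierarchies whose derivatives converge or whose weak error decays faster than $h_\ell$. For high-dimensional problems, the most useful extension would be to adapt the cells to models with few influential directions.

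\appendix
\section{Verification of the assumptions for specific methods}\label{sec:verify}
Let $\phi(v)=(v,vv^\top)$ and write $\theta=(\theta^{(1)},\theta^{(2)})$ accordingly. In Examples \ref{ex:enkf}--\ref{ex:eks}, we take $m_g$ from $\theta^{(1)}$ and the covariance blocks from
\[
C(\theta)\coloneqq I^+\bigl(\theta^{(2)}-\theta^{(1)}\theta^{(1)\top}\bigr).
\]
Here $I^+$ is the projection onto the convex cone of symmetric positive semi-definite matrices, as in \cite{BIS,HLT}. It is $1$-Lipschitz in the Frobenius norm and leaves the mean-field model unchanged.

\begin{lemma}
For the EnKF, DEnKF and EKI, the maps $\phi$ and $\Psi_n$ satisfy \eqref{eq:additive} and the conditions placed on them in Assumptions \ref{ass:psi} and \ref{ass:s}, for every $s$. The same holds for EKS if $\Cov(u_0)$ is positive definite.
\end{lemma}
\begin{proof}
The map $\phi$ is polynomial. Each $\Psi_n$ is affine in $(v,\xi)$, with coefficients that depend only on $\theta$ and grow at most polynomially. This gives \eqref{eq:additive}, the growth bound, and the condition in Assumption \ref{ass:s}.

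Call a function $M$ of $\theta$ \emph{regular} if it grows at most polynomially and, for some $q$, $|M(\theta)-M(\theta')|\lesssim\br{\theta'}^q|\theta-\theta'|$ whenever $|\theta-\bar\theta_n|\le\rho$. It remains to show that the coefficients are regular. Sums and products of regular functions are regular, and so are $\theta^{(1)}$ and $C(\theta)$. If $M$ is regular and positive semi-definite, then $(M+\Gamma)^{-1}$ is bounded, and it is regular because
\[
(M_1+\Gamma)^{-1}-(M_2+\Gamma)^{-1}=(M_1+\Gamma)^{-1}(M_2-M_1)(M_2+\Gamma)^{-1}.
\]
The same applies with $\Gamma_0$. This covers every factor except $\sqrt{C_{uu}}$ in EKS.

For EKS, $\Cov(\bar u_{n+1})\succeq B_n(\bar\theta_n)B_n(\bar\theta_n)^\top$, and $B_n(\bar\theta_n)$ is invertible whenever $\Cov(\bar u_n)$ is. All $\Cov(\bar u_n)$ are therefore positive definite. Choose $\rho,\lambda>0$ such that $C_{uu}(\theta)\succeq\lambda I$ for $|\theta-\bar\theta_n|\le\rho$ and $n<N$. If $M_1\succeq\lambda I$ and $M_2\succeq0$, then $X=\sqrt{M_1}-\sqrt{M_2}$ solves $\sqrt{M_1}X+X\sqrt{M_2}=M_1-M_2$. Taking the Frobenius inner product with $X$ gives $\sqrt\lambda\,|X|\le|M_1-M_2|$. Hence $\sqrt{C_{uu}}$ is regular.
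\end{proof}

\begin{remark}[Gaussian model noise]
Some stochastic models can be treated with $s\ge1$. Suppose that a filter uses $\G_\ell(u,z)=\G_\ell^0(u)+\sqrt\Sigma\,z$ with $z\sim\mathcal N(0,I)$. Apply the framework to the deterministic models $\G^0_\ell$, append $z$ to $\xi$, and replace $g$ by $g+\sqrt\Sigma\,z$ and $C_{gg}$ by $C_{gg}+\Sigma$ in Example \ref{ex:enkf}. The law of $\bar u_n$ and the dimension $d$ are unchanged, and the proof above still applies.
\end{remark}

\end{document}
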